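# Identifying Distributions from Centrality Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Centrality scores (C-scores) compress the distance profile of each element of a metric space into one number, using an exponential weight with tuning parameter $\tau$. For Euclidean data, the score at $\tau=0$ determines the distribution, and the limit $\tau\to\infty$ recovers the density. We ask whether information is lost in between. On the real line it is not, and we obtain a Wasserstein stability bound with a sharp constant. In every dimension $d\ge2$ and for every $\tau>0$, however, the C-score fails to determine the distribution. Arbitrarily close to any spherically symmetric density there are families, with arbitrarily many parameters, of distinct laws that have the same score at every point. These laws have one small atom. In contrast, every discrete law on a Hilbert space is determined by its score. The proofs represent the score through the mean distance to a Poisson process and compute the Fredholm index of its linearization.

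## 1 Introduction

Measures of centrality serve both to order data and to summarize their distribution. For the second purpose, a basic question is whether different distributions can have the same summary. Distance profiles determine the underlying law in spaces of strong negative type [Dubey et al., 2024], which include separable Hilbert spaces [Lyons, 2013].

The C-scores of Zhou et al. [2026] reduce each profile to a weighted average of its quantiles. At $\tau=0$ they are the transport ranks of Dubey et al. [2024], which still determine the law in these spaces. Indeed, equal ranks force the mean distances under two laws to differ by a constant, so their energy distance vanishes. At the other extreme, the proof of Theorem 2 in Zhou et al. [2026] shows that the rescaled quantile averages recover a Euclidean density as $\tau\to\infty$. One might therefore expect the intermediate scores to determine the law as well. We show that on $\mathbb R^d$ this holds if and only if $d=1$.

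The closest earlier results concern the distance to a measure [Chazal et al., 2011], which in its first-power version uses an indicator weight. Brécheteau [2017, Propositions 6 and 7] showed that all mass parameters together determine a Euclidean law, and that one small mass parameter distinguishes uniform laws on regular domains. Discrete measures were considered by Buchet [2014]. Halfspace depth determines empirical distributions [Struyf and Rousseeuw, 1999] but not general ones [Nagy, 2021]. C-scores differ from these constructions in that every part of the distribution contributes to the score at every point. A counterexample must therefore solve a nonlinear, nonlocal equation on the whole space.

Section 2 gives the Poisson representation. Section 3 states the results, and Section 4 describes what they leave open. The proofs are in the Appendix.

## 2 Distance profiles and Poisson samples

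Let $\mathcal M$ be a separable Hilbert space with norm $|\cdot|$, and let $\mathcal P_1(\mathcal M)$ denote the laws with finite first moment. For $X\sim P$, the distance profile at $\omega$ is $F_\omega(t)=\mathbb P(|\omega-X|\le t)$. Fix $\tau>0$ and a strictly increasing function $g$. The C-score of Zhou et al. [2026] can be written as

$$R_P(\omega)=g\Big(\int J_P\,\mathrm dP-J_P(\omega)\Big),\qquad J_P(\omega)=\int_0^1F_\omega^{-1}(u)e^{-\tau u}\,\mathrm du. \tag{1}$$

In particular, $R_P=R_Q$ implies that $J_P-J_Q$ is constant.

Let $\Pi$ be a Poisson process with intensity $\tau P$, and put $D_S(\omega)=\min_{x\in S}|\omega-x|$, with $D_\emptyset=\infty$. Since $\mathbb P(D_\Pi(\omega)>t)=e^{-\tau F_\omega(t)}$, Fubini's theorem gives

$$\tau J_P(\omega)=\int_0^\infty\{e^{-\tau F_\omega(t)}-e^{-\tau}\}\,\mathrm dt=\mathbb E[D_\Pi(\omega);\Pi\ne\emptyset]=e^{-\tau}\sum_{n\ge1}\frac{\tau^n}{n!}\int\min_{i\le n}|\omega-x_i|\,\mathrm dP^{\otimes n}. \tag{2}$$

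The function $D_\Pi$ is singular at the points of $\Pi$ and also on the bisectors between them. Two examples show the effect of the bisectors.

**Example 1** (Two-point laws)**.** *If $P=p\delta_0+(1-p)\delta_1$ on $\mathbb R$, then $J_P'$ does not depend on $p$ outside $[0,1]$. The derivative of $J_P'$ with respect to $p$ is $2e^{-\tau p}$ on $(0,1/2)$ and $2e^{-\tau(1-p)}$ on $(1/2,1)$.*

**Example 2** (An atom and a sphere)**.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. The function $\mathbb E|\omega-s\theta|$ is singular only at $|\omega|=s$. The function $\mathbb E\min(|\omega|,|\omega-s\theta|)$ has a further singularity of the form $(|\omega|-s/2)_+^{(d+1)/2}$. For $d=1$ both singularities are kinks. For $d\ge2$ the one at $s/2$ is rougher; see Lemma 1.*

## 3 Identifiability from centrality scores

On the line, the bisectors cannot cancel the contribution of the points themselves. Write $G_P$ for the distribution function of $P$ and $W_1$ for the 1-Wasserstein distance.

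**Theorem 1.** *For $P,Q\in\mathcal P_1(\mathbb R)$,*

$$\int_{\mathbb R}|J_P'-J_Q'|\,\mathrm d\omega\ \ge\ \int_0^1|G_P^{-1}(u)-G_Q^{-1}(u)|\{e^{-\tau u}+e^{-\tau(1-u)}\}\,\mathrm du\ \ge\ 2e^{-\tau/2}W_1(P,Q).$$

*The constant $2e^{-\tau/2}$ is sharp. In particular, $R_P=R_Q$ implies $P=Q$.*

The next result holds in any dimension and covers empirical measures. The competing law need not be discrete.

**Theorem 2.** *Let $P,Q\in\mathcal P_1(\mathcal M)$, with $P$ concentrated on a countable set. If $R_P=R_Q$, then $P=Q$.*

Our main result shows that identifiability fails for general multivariate laws, however small or large the tuning parameter is.

**Theorem 3.** *Let $d\ge2$, $\tau>0$, $N\in\mathbb N$ and $\varepsilon>0$, and let $P^*$ be a spherically symmetric law on $\mathbb R^d$ with a density. There is a family $\{P_\lambda:\lambda\in[0,1]^N\}$ of pairwise distinct spherically symmetric laws, continuous in total variation, such that:*

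*(i) $R_{P_\lambda}(\omega)$ does not depend on $\lambda$, for any $\omega\in\mathbb R^d$;*

*(ii) the moments of $P_\lambda$ up to order $N$ are finite and do not depend on $\lambda$;*

*(iii) each $P_\lambda$ is within $\varepsilon$ of $P^*$ in total variation and is absolutely continuous apart from an atom at the origin.*

Thus the C-score determines all laws in $\mathcal P_1(\mathbb R^d)$ exactly when $d=1$ or $\tau=0$. In the remaining cases, no discrepancy between population scores separates all pairs of laws, even in a small neighborhood of the standard Gaussian.

Example 2 suggests the following heuristic. In the presence of an atom, a radial perturbation at radius $s$ changes the score near both $s$ and $s/2$. For slow oscillations the first effect dominates, and for fast ones the second does. The dividing frequency is high near the origin, where only the small atom acts. It is much lower at large radii, from which the whole distribution looks like an atom. An oscillation of intermediate frequency can then be canceled by two sequences of corrections, one decaying inward and the other outward.

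The proof counts these oscillations by a Fredholm index, which is at least of order $m^{-2/(d-1)}$ along a sequence of atom masses $m\to0$. Cancellation between mirror points is familiar in integral geometry [Stefanov and Uhlmann, 2013]. To pass from the linearization to exact equality of scores, we bound spherical averages of distance functions uniformly over all point configurations. This bound uses representations by ridge functions, as studied for ReLU networks by Ongie et al. [2020], and a recursion over facets in the spirit of Plackett [1954].

The outward corrections create tails. At least in three dimensions, tails cannot be avoided.

**Proposition 1.** *If $P$ and $Q$ are spherically symmetric laws on $\mathbb R^3$ with bounded support and $R_P=R_Q$, then $P=Q$.*

## 4 Limitations

The laws in Theorem 3 come from a fixed point argument and are not explicit. Their atom may be arbitrarily small, but the proof needs it. We do not settle identifiability for $d\ge2$ among laws with densities, or among general laws with bounded support. The results also concern the score function itself. Calibration thresholds depend on the law of $R_P(X)$ and may carry additional information.

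## 5 Concluding remarks

For multivariate data, the transport rank is the only C-score that determines every distribution. Since $g^{-1}(R_P(\omega))$ is an entire function of $\tau$, the scores at infinitely many tuning parameters in a bounded interval determine the transport rank, and hence the law. Whether two positive tuning parameters suffice remains open.

## A Proofs for Section 3

***Proof of Theorem 1.*** Let $U_1<\dots<U_n$ be the points of a Poisson process of rate $\tau$ on $(0,1)$. The points $x_i=G_P^{-1}(U_i)$ form a Poisson process $\Pi$ with intensity $\tau P$. Put $\bar x_i=(x_i+x_{i+1})/2$, and define $y_i,\bar y_i$ similarly for $Q$. For $n\ge1$ and almost every $\omega$,

$$D_\Pi'(\omega)=-1+2\sum_{i\le n}\mathbf 1_{\{x_i\le\omega\}}-2\sum_{i<n}\mathbf 1_{\{\bar x_i\le\omega\}}.$$

Hence, by (2),

$$\frac\tau2(J_P'-J_Q')(\omega)=\tau(G_P-G_Q)(\omega)-\mathbb E\sum_{i<n}\big(\mathbf 1_{\{\bar x_i\le\omega\}}-\mathbf 1_{\{\bar y_i\le\omega\}}\big).$$

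With $\Delta=|G_P^{-1}-G_Q^{-1}|$, the first term on the right has $L^1$ norm $\tau\int_0^1\Delta$. By the Mecke formula, the norm of the second is at most

$$\mathbb E\sum_i\Delta(U_i)\frac{\mathbf 1_{\{i>1\}}+\mathbf 1_{\{i<n\}}}2=\tau\int_0^1\Delta(u)\Big\{1-\frac{e^{-\tau u}+e^{-\tau(1-u)}}2\Big\}\mathrm du.$$

This gives the first inequality, and the second is the inequality of arithmetic and geometric means. The first is an equality for any two laws in Example 1. Letting both values of $p$ tend to $1/2$ proves sharpness. □

***Proof of Theorem 2.*** By Theorem 1, we may assume $\dim\mathcal M\ge2$. The one-sided derivative of $D_\Pi$ at $\omega$ in direction $v$ is $|v|$ if $\omega\in\Pi$. Otherwise it is $-\max_x\langle v,x-\omega\rangle/|x-\omega|$, with the maximum over the points of $\Pi$ nearest to $\omega$. By dominated convergence, the directional derivative of $\tau J_P$ is

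$$(1-e^{-\tau P\{\omega\}})|v|-H_P(v),$$

where $H_P$ is convex. The same holds for $Q$, so

$$H_Q(v)=H_P(v)+(e^{-\tau P\{\omega\}}-e^{-\tau Q\{\omega\}})|v|.$$

Restrict $v$ to a two-dimensional subspace and take distributional Laplacians. Since $P$ is discrete, $H_P$ is a countable mixture of maxima of finitely many linear functions. Its Laplacian is therefore carried by countably many lines. The Laplacian of $|v|$ has density $1/|v|$, and that of $H_Q$ is nonnegative. Thus $Q\{\omega\}\ge P\{\omega\}$ for every $\omega$. The atoms of $P$ have total mass one, so $Q=P$. □

***Proof of Theorem 3.*** Call a law *annular* if it has a smooth radial density with compact support in $\{0<|x|<1\}$. By approximation and rescaling, we may assume that $P^*$ is annular. We may also assume $N\ge d+1$.

Put $\nu=(d-1)/2$, fix a unit vector $e$, and write $x_e=\langle x,e\rangle$. Let $\theta$ be uniform on the unit sphere, let $\sigma_s$ be the law of $s\theta$, and put $t_{r,s}=|re-s\theta|$. The density of $\theta_e$ is proportional to $(1-u^2)^{\nu-1}$, so $t_{r,s}$ has density

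$$p_{r,s}(t)=c\,t(rs)^{2-d}\big[\{t^2-(r-s)^2\}\{(r+s)^2-t^2\}\big]^{\nu-1},\qquad |r-s|<t<r+s. \tag{3}$$

Substituting $t=r-u$ shows that, for spherically symmetric $X$ with $|X|<r$,

$$\mathbb E\phi(r-|re-X|)=\mathbb E[\phi(X_e)\Lambda(X,1/r)],\qquad \Lambda(x,v)=(1-vx_e)\Big\{\Big(1-\frac{vx_e}2\Big)^2-\frac{v^2|x|^2}4\Big\}^{\nu-1}. \tag{4}$$

The function $\Lambda$ is holomorphic in $v$ for $|v||x|<1$ and is bounded for $|v||x|\le3/4$.

*A transform of radial functions.* We work with $z=\log r$ and $\partial=\mathrm d/\mathrm dz$. Put $M=N+2$. For $b>0$, let $(M+\partial)^{-b}$ denote convolution with $z_+^{b-1}e^{-Mz}/\Gamma(b)$. For functions $h$ on $(0,\infty)$ whose second derivative is a finite measure, define

$$\mathcal Th=(M+\partial)^{-(N-1-\nu)}\,\partial(\partial+1)\cdots(\partial+N)\,[e^{-z}h(e^z)]. \tag{5}$$

Here $\partial(\partial+1)[e^{-z}h(e^z)]$ is the image of the measure $h''$ under the logarithm. The remaining factors form a Fourier multiplier without real zeros. Hence $\mathcal Th=0$ exactly when $h$ is affine. Replacing $h$ by $sh(\cdot/s)$ shifts $\mathcal Th$ by $\log s$.

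Fix $\gamma\in(N,N+1)$, to be specified later, and put $\varrho(z)=\max(1,e^{\gamma z})$. For signed measures on $\mathbb R$, write $\|k\|=\int\varrho\,\mathrm d|k|$. Let $\mathcal X$ be the space of absolutely continuous measures of finite norm, identified with their densities. A shift by $y$ has norm at most $\varrho(y)$, so $(M+\partial)^{-b}$ is bounded on $\mathcal X$.

Let $\mathcal S$ consist of the functions $h$ such that both $h(r)$ and $vh(1/v)$ are smooth on $[0,\infty)$, with the topology of locally uniform convergence of all their derivatives. Then $\mathcal T:\mathcal S\to\mathcal X$ is continuous. Indeed, the differential expression in (5) is $O(e^z)$ at $-\infty$. With $v=e^{-z}$ it equals $(-v)^{N+1}\partial_v^{N+1}[vh(1/v)]$, so it is $O(e^{-(N+1)z})$ at $+\infty$.

We need six lemmas. The operator $\mathcal T$ always acts in the variable $r$.

**Lemma 1.** *Let $\Psi(r,t)$ be smooth on $\mathbb R^2$ and vanish for $r$ outside a fixed compact subset of $(0,\infty)$. Let $|u|<s$ and $r_0=(s+u)/2$.*

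*(i) $\mathcal T\,\mathbb E\Psi(r,t_{r,s})$ belongs to $\mathcal X$ and depends continuously on $(\Psi,s)$.*

*(ii) $\mathcal T\,\mathbb E\Psi(r,t_{r,s}\wedge(r-u))=-c(s,u)\,\partial_t\Psi(r_0,r_0-u)\,\delta_{\log r_0}+G$, where $c$ is positive and continuous, and $G\in\mathcal X$ depends continuously on $(\Psi,s,u)$.*

*Proof.* (i) Put $A=M+\partial$. Since $d\ge2$, we have $\nu+2\le d+1/2$. The operator in (5) is therefore $A^{d+1/2}$ followed by a bounded operator on $\mathcal X$. In the formula

$$A^{1/2}\phi=\frac1{2\sqrt\pi}\int_0^\infty\{\phi-e^{-Mb}\phi(\cdot-b)\}\,b^{-3/2}\,\mathrm db,$$

the term in braces has norm at most $\min(2\|\phi\|,b\|A\phi\|)$. This gives $\|A^{1/2}\phi\|^2\le C\|\phi\|\|A\phi\|$.

Fix $\theta$ at angle $\vartheta>0$ from $e$, and let $\phi_\theta(z)=e^{-z}\Psi(e^z,t_{e^z,s})$. Its derivative of order $k\ge1$ is $O(t_{r,s}^{1-k})$, and $t_{r,s}\ge c(|r-s|+\vartheta)$. Hence

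$$\|A^d\phi_\theta\|\le C\vartheta^{2-d}\log(4/\vartheta),\qquad \|A^{d+1}\phi_\theta\|\le C\vartheta^{1-d}.$$

It follows that $\|A^{d+1/2}\phi_\theta\|\le C\vartheta^{3/2-d}\log^{1/2}(4/\vartheta)$, locally uniformly in $(\Psi,s)$. This is integrable against $\vartheta^{d-2}\mathrm d\vartheta$, and dominated convergence applies.

(ii) Use a partition of unity subordinate to $\{r>r_0\}$ and $\{r<s\}$, fixed locally in $(s,u)$. On the first set, the expectation differs from that in (i) by

$$\int_{r-u}^{r+s}\{\Psi(r,r-u)-\Psi(r,t)\}p_{r,s}(t)\,\mathrm dt.$$

By (3) and the substitution $t=r-u+(s+u)v$, this is smooth in $(r,s,u)$. On the second set, the expectation equals

$$\Psi(r,r-u)+\mathbf 1_{\{r>r_0\}}\int_{s-r}^{r-u}\{\Psi(r,t)-\Psi(r,r-u)\}p_{r,s}(t)\,\mathrm dt.$$

The substitution $t=s-r+2(r-r_0)v$ turns the last term into $(r-r_0)_+^{\nu+1}\chi(r)$. Here $\chi$ is smooth, and $\chi(r_0)$ is a negative multiple of $\partial_t\Psi(r_0,r_0-u)$.

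Apply the convolution in (5) to this term first. The result is $(z-\log r_0)_+^N$ times a smooth function, with all derivatives $O(z^Ne^{-Mz})$ at infinity. The differential operator of order $N+1$ then produces the stated atom and a bounded density with this decay. Each step is continuous in the parameters. □

**Lemma 2.** *For $s_1,\dots,s_n\ge0$ and independent copies $\theta_i$ of $\theta$, let $j(r)=\mathbb E\min_i|re-s_i\theta_i|$. There is a constant $C$, independent of $n$ and the $s_i$, such that $j''$ and $\mathcal Tj$ are measures of total variation at most $C^n$, and*

$$\|\mathcal Tj\|\le C^n\prod_i\max(1,s_i)^\gamma.$$

*Proof.* Let $\mathcal L(C)$ be the class of Laplace transforms of signed measures on $[0,\infty)$ with total variation at most $C$. It is convex and compact under pointwise convergence on $(0,\infty)$, and hence closed under mixtures.

Let $K$ be a convex polyhedron of dimension $k$ with at most $l$ facets. Let $o_K$ be the projection of the origin onto its affine hull, and put

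$$\varphi_K(p)=(p/\pi)^{k/2}\int_Ke^{-p|x-o_K|^2}\,\mathcal H^k(\mathrm dx),$$

where $\mathcal H^k$ is Hausdorff measure. We claim that $\varphi_K\in\mathcal L((1+l)^k)$. This is clear for $k=0$. For $k\ge1$, the divergence theorem gives

$$\varphi_K'(p)=\sum_F\frac{h_F}{2\sqrt{\pi p}}\,e^{-ph_F^2}\varphi_F(p),$$

where $h_F$ is the signed distance from $o_K$ to the affine hull of the facet $F$. For $v\ge0$, the function

$$p\mapsto\int_p^\infty\frac{|h_F|}{2\sqrt{\pi p'}}\,e^{-p'(h_F^2+v)}\,\mathrm dp'$$

is completely monotone and at most $1/2$. By Bernstein's theorem it lies in $\mathcal L(1/2)$. Since $0\le\varphi_K(\infty)\le1$, integrating $\varphi_K'$ from $p$ to $\infty$ proves the claim by induction.

For a set $S$ of at most $n$ points with Voronoi cells $V_y$, the distributional Laplacian of $D_S$ is

$$\Delta D_S=\sum_{y\in S}\frac{d-1}{|x-y|}\mathbf 1_{V_y}\,\mathrm dx-\sum_{\{y,y'\}\subset S}\frac{|y-y'|}{|x-y|}\,\mathcal H^{d-1}\big|_{V_y\cap V_{y'}}.$$

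The measure $\mathrm dx/|x-y|$ is a constant multiple of the average of $\mathcal H^{d-1}$ over hyperplanes through $y$. On the bisector of $y$ and $y'$, with midpoint $\bar y$ and $Z$ standard normal,

$$\frac{|y-y'|}{|x-y|}=2\,\mathbb E\exp\Big(-\frac{2Z^2|x-\bar y|^2}{|y-y'|^2}\Big).$$

Each Gaussian function here is a probability mixture of indicators of boxes, as one sees coordinate by coordinate. Thus $\Delta D_S$ is a signed mixture, of total weight $O(n^2)$, of measures $\mathcal H^{d-1}|_K$ on polyhedra of dimension $d-1$ with at most $n+2d$ facets.

Average over $S=\{s_i\theta_i\}$ and use $|x|^2=|o_K|^2+|x-o_K|^2$ on $K$. We obtain a signed measure $T$ on $[0,\infty)$, of total variation $O(n^{d+1})$, such that

$$(p/\pi)^\nu\int e^{-p|x|^2}\,\Delta[j(|x|)](\mathrm dx)=\int e^{-ph^2}\,T(\mathrm dh),\qquad p>0.$$

The Laplacian of $(\langle x,\theta\rangle-h)_+$ is $\mathcal H^{d-1}$ on a hyperplane at distance $h$ from the origin. So the radial function $\int\mathbb E(\langle x,\theta\rangle-h)_+T(\mathrm dh)$ satisfies the same identity as $j(|x|)$. By uniqueness of Laplace transforms, their difference is radial and harmonic on $\mathbb R^d$, and hence constant. Up to an affine function, therefore,

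$$j(r)=\int_{(0,\infty)}h\,\kappa(r/h)\,T(\mathrm dh),\qquad \kappa(r)=\mathbb E(r\theta_e-1)_+.$$

We have $r\kappa''(r)=cr^{-2}(1-r^{-2})^{\nu-1}\mathbf 1_{\{r>1\}}$. Thus $\kappa$ is the sum of an element of $\mathcal S$ and a term $(r-1)_+^{\nu+1}\chi(r)$ with $\chi$ smooth and compactly supported. As in Lemma 1, $\mathcal T\kappa$ is a finite measure. This proves the total variation bounds.

For the weighted bound, we may assume $\max_is_i=1$ by scaling, since $\mathcal Tj=0$ when all $s_i$ vanish. By (4),

$$vj(1/v)=1-v\,\mathbb E\Big[\max_i(s_i\theta_i)_e\prod_i\Lambda(s_i\theta_i,v)\Big]$$

is holomorphic and bounded by $C^n$ for $|v|\le3/4$. The differential expression in (5) is therefore at most $C^ne^{-(N+1)z}$ in absolute value for $z\ge1$.

Split this expression by a smooth cutoff into parts supported in $[1,\infty)$ and $(-\infty,2]$. The second part is a sum of derivatives, of order less than $N$, of measures with total variation at most $C^n$. After the convolution in (5), both parts have density at most $C^ne^{-(N+1)z}$ for $z\ge3$. Since $\gamma<N+1$, this and the total variation bound give the result. □

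*The score map.* Let $\mu=m\delta_0+(1-m)\mu^\circ$, with $\mu^\circ$ annular and $0<m\le1/2$. For $f\in\mathcal X$, define

$$P_f=\mu+\int f(y)(\sigma_{2e^y}-\delta_0)\,\mathrm dy,\qquad \Phi(f)=\mathcal T[J_{P_f}(re)],$$

using the series in (2) when $P_f$ is signed. By Lemma 2,

$$\Phi(f)=\sum_{n\ge0}\Phi_n(f,\dots,f),\qquad \|\Phi_n\|\le C^{n+1}/n!, \tag{6}$$

with $\Phi_n$ multilinear. These maps take values in $\mathcal X$. Indeed, shifting a term of the series amounts to dilating all the measures that enter it. Each of these is $\delta_0$ or absolutely continuous, so the shift is continuous in total variation by Lemma 2. A measure with this property is the total variation limit of its mollifications, and hence absolutely continuous.

From now on $\Pi$ has intensity $\tau\mu$ and is independent of $\theta$, and $D=D_\Pi(re)$. Differentiating (2) shows that $L=\Phi_1$ is given by

$$Lf=\int f(y)L_y\,\mathrm dy,\qquad L_y=\mathcal T\ell_{2e^y},\qquad \ell_s(r)=\mathbb E(D\wedge t_{r,s})-\mathbb E(D\wedge r).$$

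To describe this kernel, put

$$k_0=\mathcal T\,\mathbb Et_{r,2},\qquad k_1=\mathcal T\,\mathbb E(t_{r,2}\wedge r),\qquad k_q=(1-q)k_0+qk_1.$$

By (4), both expectations agree with elements of $\mathcal S$ near $0$ and $\infty$. Lemma 1 then gives $k_0\in\mathcal X$ and $k_1=-c_0\delta_0+G_1$, with $c_0>0$ and $G_1\in\mathcal X$.

Set $q=1-e^{-\tau m}$ and $q_\infty=1-e^{-\tau}$. Let $a$ be the law of $\max_{x\in\Pi}x_e$ on the event $\Pi\ne\emptyset$, so that $a$ has mass $q_\infty$. For $y\ge0$, let $a_y$ be its image under $u\mapsto\log(e^y+u/2)$.

**Lemma 3.** *(i) $L_y=-c(y)\delta_y+H_y$, where $c$ is positive and continuous, and $y\mapsto H_y\in\mathcal X$ is continuous.*

*(ii) $\|L_y-k_q*\delta_y\|\to0$ as $y\to-\infty$.*

*(iii) $\|L_y-k_{q_\infty}*\delta_y+c_0(a_y-q_\infty\delta_y)\|=o(\varrho(y))$ as $y\to\infty$.*

*Proof.* The function

$$\psi(r,t)=\int_0^t\exp\{-\tau(1-m)\mu^\circ(B(re,t'))\}\,\mathrm dt'$$

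extends smoothly to $\mathbb R^2$, and $\partial_t\psi>0$. Conditioning on whether $0\in\Pi$ gives

$$\ell_s(r)=(1-q)\mathbb E\psi(r,t_{r,s})+q\,\mathbb E\psi(r,t_{r,s}\wedge r)-\psi(r,r). \tag{7}$$

Put $V(u,1/r)=\mathbb P(D\ge r-u)$. For $u<r$ this equals $(1-q\mathbf 1_{\{u<0\}})\partial_t\psi(r,r-u)$. By (4), for $v<1$ and $r>s$, respectively,

$$V(u,v)=\exp\Big\{-\tau\int_{x_e>u}\Lambda(x,v)\,\mu(\mathrm dx)\Big\},\qquad \ell_s(r)=-\mathbb E\Big[\Lambda(s\theta,1/r)\int_0^{s\theta_e}V(u,1/r)\,\mathrm du\Big]. \tag{8}$$

(i) Let $s$ range over a compact subset of $(0,\infty)$, and let $\chi\in C_c^\infty(0,\infty)$ equal one on a sufficiently large interval. By (7) near zero and (8) near infinity, $(1-\chi)\ell_s$ lies in $\mathcal S$ and is continuous in $s$. Apply Lemma 1 to $\chi\ell_s$, using (7).

(ii) Let $\ell_s^0$ be (7) with $\psi(r,t)$ replaced by $t$, so that $\mathcal T\ell^0_{2e^y}=k_q*\delta_y$. Choose $\rho>0$ with $\mu^\circ(B(0,\rho))=0$, and let $s<\rho/16$. Then $\ell_s=\ell_s^0$ on $(0,\rho/4]$. The two expressions for $V$ show that each of its $v$-derivatives is bounded on $\{|u|\le\rho/16,\ 0\le v\le8/\rho\}$. By (8), $\ell_s(1/v)$ and each of its derivatives are $O(s)$ on $[0,8/\rho]$. The same holds for $\ell_s^0$. Thus $\ell_s-\ell_s^0\to0$ in $\mathcal S$.

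(iii) Write

$$\ell_s(r)=e^{-\tau}\mathbb Et_{r,s}-\mathbb E[(D-t_{r,s})_+;\Pi\ne\emptyset]+\big\{\mathbb E[D;\Pi\ne\emptyset]-\mathbb E(D\wedge r)\big\}.$$

The first term contributes $e^{-\tau}k_0*\delta_y$. The last does not depend on $s$, and its transform has finite norm by Lemma 2. The middle term vanishes for $r\le(s-1)/2$.

Let $\eta$ be $\delta_0$ plus Lebesgue measure on $[-1,1]$. By (8), for $r>2$ the law of $r-D$ on $\{\Pi\ne\emptyset\}$ is $b(u,1/r)\eta(\mathrm du)$. Here $b(u,v)$ is bounded and holomorphic in $|v|<1/2$, and $b(u,0)\eta(\mathrm du)=a(\mathrm du)$. After rescaling by a small $\epsilon=e^{-y}$, the middle term becomes

$$\int b(u,\epsilon/r)\,\mathbb E\big[t_{r,2}\wedge(r-\epsilon u)-(r-\epsilon u)\big]\,\eta(\mathrm du),$$

where the integrand vanishes for $r\le1/2$. Apply Lemma 1(ii) on a compact range of $r$, and use (4) with the continuity of $\mathcal T$ on $\mathcal S$ for large $r$. The transform of the integrand is

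$$b(u,0)\{-c_0\delta_{\log(1+\epsilon u/2)}+G_1\}+o(1)$$

in norm, uniformly in $u$. Integrating and shifting by $y$ proves (iii). □

Write $\hat k(\xi)=\int e^{i\xi z}k(\mathrm dz)$, and let $\operatorname{wind}\hat k$ be the increase of its argument along $\mathbb R$, divided by $2\pi$. We use the following theorem of Krein [1958]. Suppose $k=c\delta_0+G$ with $c\ne0$ and $G\in L^1(\mathbb R)$, and suppose $\hat k$ has no real zero. Then $W_\pm(k)f=\mathbf 1_{\mathbb R_\pm}(k*f)$ is Fredholm on $L^1(\mathbb R_\pm)$, with index $\mp\operatorname{wind}\hat k$.

The function $w\mapsto\int e^{wz}k_{q_\infty}(\mathrm dz)$ is holomorphic for $0<\operatorname{Re}w<N+1$ and tends to $-c_0q_\infty$ along vertical lines. It therefore has countably many zeros. Fix $\gamma\in(N,N+1)$ so that none lies on $\operatorname{Re}w=\gamma$, and let $n_\infty$ be the winding number along this line. Neither $\gamma$ nor $n_\infty$ depends on $\mu$.

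**Lemma 4.** *If $\hat k_q$ and $\hat a$ have no real zeros, then $L$ is Fredholm on $\mathcal X$ and*

$$\operatorname{ind}L=\operatorname{wind}\hat k_q-\operatorname{wind}\hat a-n_\infty.$$

*Proof.* Suppose $y\mapsto B_y/\varrho(y)\in\mathcal X$ is continuous apart from a jump at zero and tends to zero at $\pm\infty$. Its range is then relatively compact, so $f\mapsto\int f(y)B_y\,\mathrm dy$ is a compact operator.

Split $\mathcal X=\mathcal X_-\oplus\mathcal X_+$ by restriction to the half-lines. On $\mathcal X_+$, define $\mathcal Af=\mathbf 1_{\mathbb R_+}\int f(y)a_y\,\mathrm dy$. Pass to the variable $r=e^z$ and conjugate by $r^\gamma$. Then $\mathcal A$ moves mass from $r$ to $r+u/2$ with weight $(1+u/(2r))^\gamma a(\mathrm du)$, and discards mass outside $(1,\infty)$. Since $a$ is absolutely continuous apart from its atom at zero, dropping the factor $(1+u/(2r))^\gamma$ is a compact perturbation, by the same compactness argument. Krein's theorem gives $\operatorname{ind}\mathcal A=-\operatorname{wind}\hat a$. Consequently

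$$L^0=W_-(k_q)\oplus q_\infty^{-1}\mathcal A\,W_+(k_{q_\infty})$$

is Fredholm with the stated index.

Let $G$ be the absolutely continuous part of $k_{q_\infty}$. For $y>0$, the kernel of $L^0$ is

$$-c_0\mathbf 1_{\mathbb R_+}a_y+q_\infty^{-1}\mathcal A\{\mathbf 1_{\mathbb R_+}(G*\delta_y)\}.$$

The second term is $G*\delta_y+o(\varrho(y))$. For continuous compactly supported $G$ this follows by a change of variables, and the general case follows from the boundedness of $\mathcal A$. So the kernel of $L^0$ has the asymptotics in Lemma 3(ii) and (iii).

The atomic part of this kernel is $-\tilde c(y)\delta_y$, where $\tilde c=c_0q$ on $\mathbb R_-$ and $\tilde c=c_0a\{0\}$ on $\mathbb R_+$. By Lemma 3, $c/\tilde c\to1$ at $\pm\infty$, and multiplication by $c/\tilde c$ is invertible. In the kernel of $f\mapsto Lf-L^0(cf/\tilde c)$ the atoms cancel, and the remainder satisfies the compactness criterion. □

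**Lemma 5.** *There are $c>0$ and arbitrarily small $m$ for which $\hat k_q$ has no real zero and $\operatorname{wind}\hat k_q\ge cm^{-1/\nu}$.*

*Proof.* Let $H=2|\theta_e|$. The identity $|x|=\mathbb E|\langle x,\theta\rangle|/\mathbb E|\theta_e|$ shows that $\mathbb Et_{r,2}$ is a constant plus a positive multiple of $\mathbb E[H\kappa(r/H)]$. Two beta integrals give

$$\hat k_0(\xi)=C\,2^{i\xi}\,\frac{\Gamma((1+i\xi)/2)}{\Gamma((d+i\xi)/2)}\,\frac{\Gamma(1-i\xi/2)}{\Gamma(1+\nu-i\xi/2)}\,\frac{\prod_{l=2}^N(l-i\xi)}{(M-i\xi)^{N-1-\nu}}.$$

This has no real zero. By Stirling's formula, $|\hat k_0|\asymp|\xi|^{-\nu}$ and $\hat k_0'/\hat k_0\to i\log2$ as $|\xi|\to\infty$.

Since $\mathbb E(t_{r,2}\wedge r)=r$ for $r\le1$, the density $G_1$ vanishes on $\mathbb R_-$, and so $zG_1\in L^1$. The Riemann–Lebesgue lemma gives $\hat k_1\to-c_0$ and $\hat k_1'\to0$. Hence $\zeta=\hat k_1/\hat k_0$ satisfies

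$$|\zeta(\xi)|\asymp|\xi|^\nu,\qquad \zeta'(\xi)/\zeta(\xi)\to-i\log2.$$

For large $b_0$, the curve $\zeta$ therefore meets $(-\infty,-b_0]$ in a discrete set of points and always crosses it clockwise. For large $b$, the number of crossings in $(-b,-b_0)$ is at least $cb^{1/\nu}$.

Fix such a $b_0$ with $-b_0$ off the curve. Take small $m$ such that $-b$ is also off the curve, where $b=(1-q)/q\asymp1/m$. The ratio $(b+\zeta)/(b_0+\zeta)$ tends to one at $\pm\infty$. It is negative exactly when $\zeta\in(-b,-b_0)$, and its imaginary part has the opposite sign to that of $\zeta$. Its winding number is thus the number of crossings. The lemma follows from

$$\hat k_q=q\,(b_0\hat k_0+\hat k_1)\,\frac{b+\zeta}{b_0+\zeta}.\qquad\square$$

**Lemma 6.** *There is $C<\infty$ such that, for each $m\in(0,1/2]$, one can choose an annular $\mu^\circ$ arbitrarily close to $P^*$ in total variation for which $\hat a$ has no real zero and $|\operatorname{wind}\hat a|\le Cm^{-1/d}$.*

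*Proof.* First take $\mu^\circ=P^*$, and put $V^\circ(u)=\exp\{-\tau(1-m)\mu^\circ(x_e>u)\}$. Then

$$a=qV^\circ(0)\delta_0+(1-q\mathbf 1_{\{u<0\}})(V^\circ)'(u)\,\mathrm du.$$

The function $(V^\circ)'$ is smooth and compactly supported, with bounds uniform in $m$. Integration by parts gives

$$|\hat a(\xi)-qV^\circ(0)|\le C|\xi|^{-d}+Cq|\xi|^{-1}.$$

Hence $\operatorname{Re}\hat a\ge qV^\circ(0)/2$ for $|\xi|\ge\Xi:=C_1m^{-1/d}$. Since $a$ depends continuously on $\mu^\circ$ in total variation, $\operatorname{Re}\hat a>0$ on this range for all $\mu^\circ$ sufficiently close to $P^*$.

The entire function $\int\xi^{-1}\sin(\xi u)\,a(\mathrm du)$ is bounded by $e^{|\xi|}$. Its value at zero is $\mathbb E[\max_{x\in\Pi}x_e;\Pi\ne\emptyset]$. Every sample size contributes nonnegatively to this expectation, and size two contributes at least a positive constant, uniformly in $m$ and in $\mu^\circ$ near $P^*$. By Jensen's formula, $\operatorname{Im}\hat a$ has $O(\Xi)$ zeros in $[-\Xi,\Xi]$. If $\hat a$ has no real zero, its argument changes by at most $\pi$ between consecutive zeros of $\operatorname{Im}\hat a$. This gives the bound on the winding number.

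It remains to remove the zeros of $\hat a$. For $\mu^\circ=P^*$ they form a compact set not containing $0$. Let $\xi$ be one of them. Since $a=\mathrm dV(\cdot,0)$, the derivative of $\hat a(\xi)$ as $\mu^\circ$ moves toward another annular law $\mu'$ is

$$i\xi\tau(1-m)\int U(x_e)\,(\mu'-P^*)(\mathrm dx),\qquad U(t)=\int_0^te^{i\xi u}V(u,0)\,\mathrm du.$$

The function $V(\cdot,0)$ is positive and jumps upward at zero. As $s\downarrow0$, therefore, the real part of $\mathbb EU(s\theta_e)$ has exact order $s$, and its imaginary part has exact order $s^2$. These points do not lie on one line. Approximating three of the $\sigma_s$ by annular laws, we obtain derivatives that span $\mathbb C$ over $\mathbb R$.

By compactness, finitely many annular laws $\mu_1,\dots,\mu_n$ suffice for all the zeros. Consider $\mu^\circ=P^*+\sum_i\lambda_i(\mu_i-P^*)$, with $a=\mathrm dV(\cdot,0)$ also for negative $\lambda_i$. For small $\lambda$ and $|\xi|<\Xi+1$, the map $(\lambda,\xi)\mapsto\hat a(\xi)$ is a submersion at each of its zeros. Its zero set is a manifold of dimension $n-1$, whose projection to the $\lambda$ coordinates is null. Choose a small $\lambda$ with positive entries outside this projection. □

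We now complete the proof of Theorem 3. Since $1/\nu>1/d$, Lemmas 4–6 provide a law $\mu$ within $\varepsilon/2$ of $P^*$ for which $L$ is Fredholm with index at least $2N+1$.

Let $f_1,\dots,f_n$ be a basis of $\ker L$. Let $\pi$ be a bounded projection onto the range of $L$, and let $L^+$ be a bounded right inverse of $L$ on that range. Put $\Phi_{\ge2}(f)=\Phi(f)-\Phi(0)-Lf$.

We use a Lyapunov–Schmidt reduction, modified to keep the measures nonnegative. Let $\mathcal Y$ be the Banach space of power series $f(\lambda)=\sum_\iota f_{(\iota)}\lambda^\iota$ on $[-1,1]^n$, with coefficients in $\mathcal X$ and norm $\sum_\iota\|f_{(\iota)}\|$. The envelope $f^*=\sum_\iota|f_{(\iota)}|\in\mathcal X$ is a 1-Lipschitz function of $f$, and $f^*+f(\lambda)\ge0$.

The maps $\Phi_n$ extend to $\mathcal Y$ by Cauchy products, with the bounds in (6). So $\Phi_{\ge2}$ has Lipschitz constant $O(\beta)$ on the ball of radius $\beta$ in $\mathcal Y$. For small $\beta>0$, the contraction principle gives a solution of norm $O(\beta)$ to

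$$f=\beta\sum_i\lambda_if_i-L^+\pi\,\Phi_{\ge2}(f^*+f).$$

Put $F(\lambda)=f^*+f(\lambda)\ge0$. Applying $L$ to the equation gives

$$\pi\Phi(F(\lambda))=\pi\Phi(0)+Lf^*,$$

which does not depend on $\lambda$. For small $\beta$ we have $\int F(\lambda)\le m$, so $P_{F(\lambda)}$ is a probability measure, and it satisfies (iii). It has a finite moment of order $\gamma>N$. These laws are distinct, because the projection of $F(\lambda)-F(0)$ onto $\ker L$ along the range of $L^+$ is $\beta\sum_i\lambda_if_i$.

With $P=P_{F(\lambda)}$, consider the map

$$\lambda\mapsto\Big((I-\pi)\Phi(F(\lambda)),\ \ \int J_P\,\mathrm dP-J_P(0),\ \ \int|x|\,\mathrm dP,\ \dots,\ \int|x|^N\,\mathrm dP\Big).$$

By (2) and (6), it is given by convergent power series on $(-1,1)^n$. Its target has dimension $n-\operatorname{ind}L+N+1\le n-N$. Near a point of maximal rank, the constant rank theorem gives a level set containing an embedded copy of $[0,1]^N$.

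On this set the radial moments agree, which gives (ii) by spherical symmetry. Moreover $\Phi(F(\lambda))$ is constant, so the functions $J_P(re)$ differ by affine functions of $r$. The slopes vanish, because $J_P(re)/r\to(1-e^{-\tau})/\tau$ for every $P\in\mathcal P_1(\mathbb R^d)$. The functions $\int J_P\,\mathrm dP-J_P$ therefore differ by constants. They agree at the origin, so they coincide, and (i) follows from (1). □

***Proof of Proposition 1.*** For $d=3$ we have $\Lambda(x,v)=1-vx_e$. Let $X\sim P$, and put

$$G(u)=\mathbb P(|X_e|\le u),\qquad B(u)=\mathbb E[X_e;X_e>u].$$

By (2) and (4), for large $r$ and up to an additive constant,

$$\tau J_P(re)=(1-e^{-\tau})r+\int_{\mathbb R}e^{-\tau\mathbb P(X_e>u)}\{e^{\tau B(u)/r}-1\}\,\mathrm du.$$

Since $B$ is even, expanding in $1/r$ shows that the score determines $\int_0^\infty B^n\cosh(\tau G/2)\,\mathrm du$ for all $n\ge1$. These integrals vanish only when $P=\delta_0$, so we may exclude that case.

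Let $b$ be the radius of the support of $P$. Since $|X_e|$ is $|X|$ times an independent uniform variable, it has a positive density on $(0,b)$ and no atom except possibly at zero. Hence $B$ is continuous and strictly decreasing on $[0,b]$.

Use $S=\int_0^u\cosh(\tau G/2)$ as the independent variable. The moments above determine $B$ as a function of $S$, together with the endpoint $S_1$ at which it reaches zero. On $[0,S_1]$,

$$u(S)=\int_0^S\operatorname{sech}(\tau G/2)\,\mathrm dS',\qquad \mathrm dG=-\frac{2\,\mathrm dB}{u},\qquad G(S_1)=1.$$

Let $(\tilde u,\tilde G)$ be the corresponding pair for $Q$, and suppose $G(0)>\tilde G(0)$. As long as $G>\tilde G$, we have $u\le\tilde u$, so $G-\tilde G$ is nondecreasing. This contradicts $G(S_1)=\tilde G(S_1)$. By symmetry, $G(0)=\tilde G(0)$.

Let $\Delta(S)=\sup_{[0,S]}|G-\tilde G|$. Since $\tilde u\ge S\operatorname{sech}(\tau/2)$, we have $|1/u-1/\tilde u|\le C\Delta/u$. Hence $\Delta(S)\le C\int_{(0,S]}\Delta\,\mathrm dG$, and Gronwall's inequality gives $\Delta=0$. Thus $P$ and $Q$ have the same one-dimensional marginals, and so $P=Q$. □
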